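# The Limit Law of Laplacian Eigenmaps at High Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods of data analysis use the eigenvectors of a graph Laplacian in place of the eigenfunctions of the Laplace–Beltrami operator. Convergence theorems justify this at the bottom of the spectrum. In this paper we find the limit at high frequency. Let $n$ points be sampled uniformly from a closed submanifold of dimension $k\ge2$. We show that, with high probability, *every* eigenvector of index $i\gg n^{k/(k+1)}$, up to any fixed fraction of the bottom of the essential spectrum, distributes its mass over the true eigenfunctions according to a Cauchy law. The width is explicit and corresponds to about $i^2/n$ eigenfunctions. The law is determined by the graph eigenvalue, the sample size, the bandwidth and the dimension, and is the same for all manifolds of unit volume. It holds for approximate eigenvectors too, and for all bandwidths giving polynomially growing degrees. The lower bound on $i$ cannot be weakened for spheres, but it can for flat tori.

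## 1 Introduction

Belkin and Niyogi [4] proved that, for fixed $i$, the $i$th eigenvector of the Gaussian graph Laplacian of a random sample converges to the $i$th Laplace–Beltrami eigenfunction. They suggested reading their theorem as a statement about random matrices, and as a step towards harmonic analysis on an unknown manifold. Both readings call for more than a fixed number of eigenvectors. With bandwidth parameter $t$, their operator has essential spectrum near $1/t$, and of the order of $t^{-k/2}$ eigenvalues below $1/(2t)$. Their key estimate, a relative bound against the heat operator, covers all of these. What are the corresponding eigenvectors?

Perturbation theory cannot answer this question, since at high frequency the sampling noise is much larger than the gaps between eigenvalues. We show that there is nevertheless a deterministic answer. Expand a graph eigenvector in the true eigenfunctions, and regard the squared coefficients as a probability measure on the frequency axis. This measure is asymptotically a Cauchy distribution, whose width we compute. There is no averaging over the sample or over neighboring eigenvectors, and there are no exceptional eigenvectors.

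### 1.1 Prior and Related Work

Quantitative versions of the theorem of [4] were obtained in [8, 14, 9, 11, 27], among others, and central limit theorems for eigenvalues in [20]. Two recent papers reach far into the spectrum. Armstrong and Venkatraman [2] treat Euclidean domains down to the percolation threshold. Divol [12] obtains a relative error $(nt^{k/2})^{-1/2}$ for well separated eigenvalues up to a fraction of the essential spectrum. In both, the relative error bound at index $i$ is at least of order $(i/n)^{1/2}$, and the statements on eigenvectors need a spectral gap exceeding the error. We work where there is no such gap, and obtain a limit law on the finer relative scale $i/n$.

The Cauchy, or Breit–Wigner, shape of perturbed eigenvectors goes back to Wigner [28]. It has been derived for a fixed matrix plus mean-field noise [1, 5]. A graph Laplacian has only $n$ independent inputs, which act locally and nonlinearly, so these results do not apply to it. In physics the same matrix is known as a Euclidean random matrix [21]. Diagrammatic expansions of its *averaged* resolvent in flat space predict Rayleigh damping, proportional to the power $k+1$ of the frequency [13, 16]. Our width agrees with this prediction.

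For local noise, the closest rigorous results we know concern the weakly disordered Anderson model. Schlag, Shubin and Wolff [23] bound the frequency spread of eigenfunctions from above. Black, Drogin and Hernández [6] prove a self-consistent equation and quantum diffusion. We borrow from [6] the idea of combining matrix concentration with $L^p$ bounds for spectral projections. We know of no earlier limit law for the profile of each individual eigenvector in a model with local noise.

Our main probabilistic tool is the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel [3], as extended by Brailovskaya and van Handel [7]. We also use linearization as in [17], a Fock space factorization in the spirit of Lehner [19], transport maps as in [8, 14], and resampling estimates of the kind used in stochastic homogenization [15].

## 2 Main Result

Let $\mathcal M\subset\mathbb R^N$ be a smooth, compact, connected submanifold without boundary, of dimension $k\ge 2$ and volume one. Write $\mu$ or $dx$ for its volume measure and $d(x,y)$ for geodesic distance. The Laplace–Beltrami operator $\Delta\geq0$ has eigenvalues $0=\omega_1^2<\omega_2^2\le\cdots$ and real orthonormal eigenfunctions $e_j$. We call $\omega_j$ the *frequency* of $e_j$.

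Let $x_1,\dots,x_n$ be independent with law $\mu$, and let $\mu_n$ be their empirical measure. Put
$$G_t(x,y)=(4\pi t)^{-k/2}e^{-\|x-y\|^2/4t},\qquad \deg(x)=\int G_t(x,y)\,d\mu_n(y).$$
The graph Laplacian acts on $L^2(\mu_n)$ by
$$Lu(x)=\frac1t\int G_t(x,y)\,(u(x)-u(y))\,d\mu_n(y).$$
Its eigenvalues are $\hat\lambda_1\le\dots\le\hat\lambda_n$. Given a vector $u$ and a number $\lambda$, let $f_{u,\lambda}$ be the function
$$x\mapsto\frac{\int G_t(x,y)u(y)\,d\mu_n(y)}{\deg(x)-t\lambda},\tag{1}$$
normalized in $L^2(\mu)$. If $Lu=\lambda u$, then (1) extends $u$ to $\mathcal M$, and it is the eigenfunction of the point cloud Laplacian studied in [4].

The width of the limit law will be
$$\gamma(\omega)=\frac{\pi\,\omega^{k+1}}{(2\pi)^k\,n}\int_{S^{k-1}}\left(\frac{e^{\tau(2\theta_1-1)}-1}{2\tau}\right)^2d\theta,\qquad \tau=t\omega^2,\tag{2}$$
where $d\theta$ is surface measure. Its range of validity depends on the remainder in the pointwise Weyl law. Fix $\beta\in[0,1/3]$ such that, for some $r_0>0$, uniformly in $\rho\geq0$ and $d(x,y)\le r_0$,
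$$\sum_{\omega_j\le\rho}e_j(x)e_j(y)=\frac1{(2\pi)^k}\int_{|\xi|\le\rho}e^{\mathrm i\,d(x,y)\xi_1}d\xi+O\big((1+\rho)^{k-1-\beta}\big).\tag{3}$$
By Hörmander's theorem [18] (see [10] for this form), **one may take $\beta=0$ on every manifold**.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$.

**Theorem 2.1** *Fix $\delta\in(0,1)$, $\tau_1>0$ and a sequence $K_n\to\infty$. Let $t=t_n$ satisfy $nt^{k/2}\ge n^\delta$. There is a deterministic function $\Omega$, depending only on $k,n,t$, such that for each $\epsilon>0$ the following holds with overwhelming probability.*

*Let $i$ be any index with*
$$i\ge K_n\,n^{k/(k+1+\beta)},\qquad t\omega_i^2\le\tau_1 .$$
*Let $u$ be an $i$th eigenvector of $L$ or, more generally, any nonzero vector with*
$$\|Lu-\hat\lambda_iu\|\le \frac{i}{K_n\,n}\,\hat\lambda_i\|u\|.\tag{4}$$
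*Put $f=f_{u,\hat\lambda_i}$ and $\gamma_i=\gamma(\omega_i)$. Then for every interval $I$,*
$$\left|\ \sum_{\omega_j\in I}\langle f,e_j\rangle^2-\frac1\pi\int_I\frac{\gamma_i\,d\rho}{(\rho-\Omega(\hat\lambda_i))^2+\gamma_i^2}\ \right|\le\epsilon .$$
*Moreover, $|\Omega(\hat\lambda_i)-\omega_i|\le n^\epsilon\gamma_i$.*

**Note 1:** We will see that $t\hat\lambda_i\sim1-e^{-t\omega_i^2}$. The theorem therefore reaches any fixed fraction of $1/t$. By Weyl's law, the half-width $\gamma_i$ corresponds to a number of indices of order $i^2/n$. When $t\omega_i^2\to0$ this number is asymptotic to
$$\frac{\pi k(k+4)}4\cdot\frac{i^2}{n},$$
whatever the bandwidth. On a surface, for example, each eigenvector then has half of its mass on about $6\pi i^2/n$ consecutive eigenfunctions.

**Note 2:** For $\beta=0$ the lower bound on $i$ says exactly that $\gamma_i\to\infty$. This is necessary on the round sphere. Its distinct frequencies are separated by a constant, so a measure supported on them cannot be close, on all intervals, to a Cauchy law of bounded width. On flat tori one may take $\beta=1/3$ (see Section 6), and the law begins polynomially earlier.

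**Note 3:** Condition (4) holds for every linear combination of eigenvectors whose eigenvalues are within relative distance $i/(K_nn)$ of $\hat\lambda_i$. So no change of basis among these eigenvectors can sharpen the profile.

## 3 Structure of the proof

We work at one deterministic frequency $\omega$ at a time and take a union bound at the end. Call $\omega$ *admissible* if $t\omega^2\le2\tau_1$ and $\omega\ge K_n^{1/(2k)}n^{1/(k+1+\beta)}$. All estimates below are uniform over admissible $\omega$. Put
$$h=\sqrt t,\quad \tau=t\omega^2,\quad E=1-e^{-\tau},\quad\gamma=\gamma(\omega),\quad\Gamma=\gamma/\omega,\quad m=\omega^{k-1}\gamma .$$
Then $\omega\ge n^{1/(k+2)}$, and
$$E\asymp(\omega h)^2\lesssim1,\qquad\Gamma\asymp\omega^k/n\lesssim n^{-\delta},\qquad n\Gamma^2\asymp m,\qquad\omega^{-\beta}/\gamma\to0.\tag{5}$$
We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\epsilon>0$ we have $|X|\le n^\epsilon Y$ for large $n$ (w.o.p., if $X$ is random). A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. The letters $c,C$ denote positive constants.

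For a function $a$ on $[0,\infty)$, the bold letter $\mathbf a$ denotes the operator $a(\sqrt\Delta/\omega)$. Let $\mathcal H$ be the span of the $e_j$ with $\omega_j\le3\omega$. Its dimension is $o(n)$. Define
$$q(s)=\frac{1-e^{-\tau s^2}}{E}-1 .$$
Let $\tilde q$ be $q$ times a fixed smooth, even, compactly supported cutoff equal to one on $[0,C_{\mathcal M}]$, where $C_{\mathcal M}\ge6$ is the constant in (S3) below. The derivatives of $\tilde q$ are bounded uniformly in $\tau$. The sampling noise will enter through the random potential
$$V(x)=\int\tilde{\mathbf q}(x,y)\,d(\mu_n-\mu)(y).$$

**Part 1.** We first replace the graph Laplacian, near the eigenvalue $E/t$, by an operator on $\mathcal H$ that is linear in the noise up to a small error.

**Theorem 3.1** *There are a number $s_0=1+o(1)$ and a uniformly Lipschitz function $\chi$ on $[0,\infty)$, both depending only on $k,n,t,\omega$, with $\chi=0$ on $[3,\infty)$ and $\chi(s_0)^2q'(1)=1+o(1)$, for which the following holds. On $\mathcal H$ put*
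$$\mathbf A=\frac{\sqrt\Delta-s_0\omega}{\gamma},\qquad\mathbf X=-\Gamma^{-1}\boldsymbol\chi V\boldsymbol\chi,\qquad\mathbf w_\eta=(\eta+|\mathbf A|)^{-1/2},\qquad\mathbf w=\mathbf w_1 .$$
*There is a random symmetric operator $\mathbf M=\mathbf A+\mathbf X+\mathbf R$ on $\mathcal H$ with these properties.*

1. *For $1\le\eta\le n$ we have $\|\mathbf w_\eta\mathbf X\mathbf w_\eta\|\prec\eta^{-1/2}$. Also $\|\mathbf w\mathbf R\mathbf w\|\le n^{-c}$ w.o.p.*
2. *W.o.p., whenever $|t\lambda/E-1|\le n^{-2}$ and $u\neq0$ satisfies $\|Lu-\lambda u\|\le\theta\Gamma\lambda\|u\|$ with $\theta\le1$, there is $\phi\in\mathcal H$ with*
$$\|\phi\|\asymp1,\qquad\|\mathbf M\phi\|\lesssim\theta+n^{-1},\qquad\|f_{u,\lambda}-\boldsymbol\chi\phi\|\le n^{-c}.$$
3. *W.o.p., whenever $|t\hat\lambda_i/E-1|\le n^{-2}$, the $i$th smallest eigenvalue of $\mathbf M$ is $O(n^{-1})$.*

**Part 2.** We then show that every approximate null vector of $\mathbf A+\mathbf X$ has a Cauchy profile. The statement is an operator inequality, which is why it has no exceptional vectors.

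**Theorem 3.2** *There is a bounded number $\alpha_0$, depending only on $k,n,t,\omega$, with the following property. Let $\zeta=n^{-c_1}$ with $c_1>0$ sufficiently small, and let $\mathbf W=(1+\zeta|\mathbf A|)^{-1/2}$. For each real $g\in C_c^\infty(\mathbb R)$ and each $\epsilon>0$ there is $C$ such that w.o.p., for all $\phi\in\mathcal H$,*
$$\left|\langle\phi,g(\mathbf A-\alpha_0)\phi\rangle-\frac{\|\phi\|^2}\pi\int\frac{g(x)\,dx}{1+x^2}\right|\le\epsilon\|\mathbf W^{-1}\phi\|^2+C\|\mathbf W(\mathbf A+\mathbf X)\phi\|^2 .$$

We prove the inequality first for a free probability model $\mathbf X_{\rm free}$ of $\mathbf X$, where it follows from an explicit factorization. Thus the route is
$$L\ \xrightarrow{\ \text{Section 4}\ }\ \mathbf A+\mathbf X\ \xrightarrow{\ \text{Section 5}\ }\ \mathbf A+\mathbf X_{\rm free}.$$

**Notation and standard facts:** The kernel of an operator $\mathbf K$ is written $\mathbf K(x,y)$, so $\mathbf K^2(x,y)$ is the kernel of its square. The heat operator is $\mathbf H_t$, with kernel $H_t$; note that $\mathbf q=E^{-1}(1-\mathbf H_t)-1$. The Euclidean counterpart of $\mathbf a(x,y)$ is
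$$a^\flat(x,y)=(2\pi)^{-k}\int_{\mathbb R^k}a(|\xi|/\omega)\,e^{\mathrm i\,d(x,y)\xi_1}d\xi .$$
In (S1) and (S2), $a$ is an even Schwartz function and the constants are bounded by finitely many of its seminorms.

- **(S1)** For $\rho\ge1$ and all $\nu$, the derivatives of order $l$ of the kernel of $a(\sqrt\Delta/\rho)$ are $O(\rho^{k+l}(1+\rho\,d(x,y))^{-\nu})$.
- **(S2)** $\mathbf a(x,y)=a^\flat(x,y)+O(\omega^{k-2})$. With (S1), this gives $\sup_x\int|\mathbf a(x,y)-a^\flat(x,y)|\,dy\prec\omega^{-2}$.
- **(S3)** There is $C_{\mathcal M}$ such that, for unit vectors $f,g\in\mathcal H$, the part of $fg$ at frequencies above $C_{\mathcal M}\omega$ is negligible in every Sobolev norm.
- **(S4)** For $j\le3\omega$, the projection $\mathbf E_j$ onto frequencies in $[j,j+1)$ satisfies $\|\mathbf E_j\|_{2\to\infty}\lesssim\omega^{(k-1)/2}$ and $\|\mathbf E_j\|_{2\to6}\lesssim\omega^{(k-1)/2-k/6}$.

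Facts (S1) and (S2) come from the Hadamard parametrix [25], whose leading amplitude is $1+O(d(x,y)^2)$ and whose later terms each gain $\omega^{-2}$. Fact (S3) comes from the semiclassical functional calculus [29, Chapter 14]: in charts, elements of $\mathcal H$ have Fourier support in $|\xi|\lesssim\omega$ up to negligible errors. Fact (S4) is Sogge's theorem [24], and it uses $k\ge2$.

Finally, integrating by parts in (3) shows that, for $a$ of bounded variation and supported in $[0,3]$,
$$\mathbf a(x,y)=a^\flat(x,y)+O\big(\omega^{k-1-\beta}\operatorname{Var}a\big),\qquad d(x,y)\le r_0 .\tag{6}$$
In particular,
$$\mathbf w^2(x,x)\lesssim m\log n,\qquad\mathbf w^4(x,x)\lesssim m.\tag{7}$$

## 4 Reduction to a Random Potential

### 4.1 Main Objects and Outline of the Proof

Call a sample *good* if its points are distinct and there is a map $T$ from $\mathcal M$ to the sample that pushes $\mu$ to $\mu_n$, fixes each $x_j$, and satisfies $d(x,Tx)\le n^{-1/k}\log n$ for all $x$. The sample is good w.o.p., by [14, Theorem 2] and a modification of $T$ on a null set. Estimates stated for good samples are deterministic and uniform over such samples.

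Put $\varepsilon=n^{-\delta/(2k)}$. Since $n^{-1/k}\le hn^{-\delta/k}$, we have $d(x,Tx)\le\varepsilon h$. We lift $tL$ to $\mathcal M$ by
$$\mathbf D_Tf(x)=\int G_t(Tx,Ty)(f(x)-f(y))\,dy .$$
The next lemma is an empirical form of the relative bound of [4].

**Lemma 4.1** *For a good sample and $x'\in\{x,Tx\}$, up to a negligible error,*
$$|G_t(x',Ty)-H_t(x,y)|\le\varepsilon H_t(x,y)\,\mathbf 1_{d(x,y)\le h\log n}.$$
*Consequently $\deg=1+O(\varepsilon)$, and $\pm(\mathbf D_T-(1-\mathbf H_t))\preceq\varepsilon(1-\mathbf H_t)$ up to a negligible error. If $t\omega_i^2\le\tau_1$, then $t\hat\lambda_i=(1+O(\varepsilon))(1-e^{-t\omega_i^2})$.*

PROOF: Write $d=d(x,y)$. Both kernels are negligible if $d>h\log n$. Otherwise
$$\|x'-Ty\|^2=d^2+O(hn^{-1/k}\log^2n+h^4\log^4n),$$
while $H_t=(4\pi t)^{-k/2}e^{-d^2/4t}(1+O(d^2+t))$ up to a negligible error. As $t\lesssim\omega^{-2}\le n^{-1/k}$, the relative error is $O(n^{-\delta/k}\log^4n)$, which is below $\varepsilon$. The bounds on degrees and quadratic forms follow.

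On functions $u\circ T$, the operator $\mathbf D_T$ acts as $tL$. On their orthogonal complement it is multiplication by $\deg\circ\, T=1+O(\varepsilon)$. The min–max principle gives the last claim. $\square$

Fix a smooth even function $F$ with $F=\sqrt2$ on $[0,2]$ and $F=0$ on $[3,\infty)$. Then $q+F^2\ge c$. Put $b=F/(q+F^2)$. Let $\mathbf J:\mathcal H\to L^2(\mu_n)$ send $g$ to the restriction of $\mathbf Fg$ to the sample, and define
$$\mathbf Q=\frac{tL}E-1+\mathbf J\mathbf J^*,\qquad\mathbf Y=\mathbf J^*\mathbf Q^{-1}\mathbf J .$$
For samples that are not good, set $\mathbf Y=\mathbf F\mathbf b$. The term $\mathbf J\mathbf J^*$ makes $\mathbf Q$ positive, with an inverse that is local on the scale $1/\omega$. No spectral information at $E/t$ is lost, since $E/t$ is an eigenvalue of $L$ exactly when $1$ is an eigenvalue of $\mathbf Y$.

For $z\in\mathcal M$ put
$$F_z=\mathbf F(\cdot,z),\qquad b_z=\mathbf b(\cdot,z),\qquad f_z=(\mathbf Q^{-1}F_z)\circ T .$$
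For an arbitrary fixed $\nu>k$ let $\Lambda(x,z)=\omega^k(1+\omega\,d(x,z))^{-\nu}$. We use two weighted norms:
$$|f|_z=\sup_x\frac{|f(x)|}{\Lambda(x,z)},\qquad\|f\|_z=|f|_z+\sup_{d(x,y)\le h\log n}\frac{|f(x)-f(y)|}{\omega h\,\Lambda(x,z)} .$$
Theorem 3.1 rests on three estimates. They concern the inverse of $\mathbf Q$, the fluctuations of $\mathbf Y$, and the mean of $\mathbf Y$.

**Proposition 4.2** *For a good sample, $\mathbf Q\succeq c$ and $\|\mathbf J\|\lesssim1$. For every $\nu$, uniformly in $z$, we have $\|b_z\|_z\prec1$ and $\|f_z-b_z\|_z\prec\varepsilon$.*

**Proposition 4.3** *Suppose two good samples differ only in that $x_j$ is replaced by $x_j'$. Put*
$$\Lambda_j(z,z')=\frac1n\sum_{x\in\{x_j,x_j'\}}\Lambda(x,z)\Lambda(x,z').$$
*Then the kernel of $\mathbf bV\mathbf b$ changes by $O(\Lambda_j)$, and the kernel of $\mathbf Z=\mathbf Y-\mathbf bV\mathbf b$ changes by $O_\prec(\varepsilon\Lambda_j)$.*

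**Proposition 4.4** *There is a real even Schwartz function $a_1$, depending only on $k,n,t,\omega$ and with each seminorm $O_\prec(\varepsilon)$, such that $\|\mathbb E\mathbf Y-\mathbf F\mathbf b-\mathbf a_1\|\prec\omega^{-2}$.*

The correction $a_1$ can be much larger than $\Gamma$, so it cannot be discarded. It is harmless because $\mathbf a_1$ is a function of $\Delta$.

### 4.2 Proof of Theorem 3.1

Put $a_0=1-Fb-a_1=q/(q+F^2)-a_1$. On $[0,3]$, the function $q/(q+F^2)$ is $s-1$ times a positive smooth function, with bounds uniform in $\tau$. Hence
$$a_0(s)=(s-s_0)U(s)^2,\qquad 0\le s\le3,$$
where $s_0=1+o(1)$, the function $U\asymp1$ is uniformly Lipschitz, and $U(s_0)^2=q'(1)/2+o(1)$. Set $\chi=b/U$. Since $b(1)^2=1/2$, it has the stated value at $s_0$. Define
$$\mathbf M=\Gamma^{-1}\mathbf U^{-1}(1-\mathbf Y)\mathbf U^{-1}.$$
Since $\mathbb EV=0$, Proposition 4.4 gives $\mathbf M=\mathbf A+\mathbf X+\mathbf R$ with
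$$\mathbf R=-\Gamma^{-1}\mathbf U^{-1}(\mathbf Z-\mathbb E\mathbf Z)\mathbf U^{-1}+O_\prec(\Gamma^{-1}\omega^{-2}).$$
Here $\Gamma^{-1}\omega^{-2}=(\gamma\omega)^{-1}\le\omega^{-2/3}$.

*Claim 1.* We use the matrix Efron–Stein inequality [22, Theorem 4.2]. Let $\mathbf B$ be a bounded symmetric matrix function of independent variables, and let $\mathbf B^{(j)}$ be obtained by resampling the $j$th variable. Then for integers $p\ge1$,
$$\mathbb E\operatorname{tr}(\mathbf B-\mathbb E\mathbf B)^{2p}\le(4p)^p\,\mathbb E\operatorname{tr}\mathcal V^p,\qquad\mathcal V=\tfrac12\sum_j\mathbb E\big[(\mathbf B-\mathbf B^{(j)})^2\mid x_1,\dots,x_n\big].$$
Take $\mathbf B=\mathbf v\mathbf Z\mathbf v$ with $\mathbf v=\mathbf U^{-1}\mathbf w_\eta$. We have $\|\mathbf v\|^2\lesssim1/\eta$, and $\|\mathbf v\|_{2\to\infty}^2\prec m$ by (7).

For $g\in\mathcal H$ put $g^*(x)=\int\Lambda(x,z)|\mathbf vg(z)|\,dz$. When both samples are good, Proposition 4.3 gives
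$$\|(\mathbf B-\mathbf B^{(j)})g\|\prec\frac{\varepsilon\sqrt m}n\big(g^*(x_j)+g^*(x_j')\big).$$
Since $\Lambda(Tx,z)\lesssim\Lambda(x,z)$, Schur's test bounds $g^*$ by $C\|\mathbf vg\|$ in both $L^2(\mu_n)$ and $L^2(\mu)$. Thus $\|\mathcal V\|\prec\varepsilon^2m/(n\eta)\asymp\varepsilon^2\Gamma^2/\eta$ on good samples. Samples that are not good contribute negligibly, because $\|\mathbf B\|$ is bounded by a power of $n$.

Markov's inequality with large $p$ now gives $\Gamma^{-1}\|\mathbf B-\mathbb E\mathbf B\|\prec\varepsilon\eta^{-1/2}$. This bounds $\mathbf R$. The same argument with $\mathbf bV\mathbf b$ in place of $\mathbf Z$, and without the factor $\varepsilon$, bounds $\mathbf X$.

*Claim 2.* Let the sample be good and $\|u\|=1$. Put $g=\mathbf J^*u$ and $r=(tL/E-1)u$, so that $\|r\|\lesssim\theta\Gamma+n^{-2}$. From $\mathbf Qu=\mathbf Jg+r$ we get
$$u=\mathbf Q^{-1}\mathbf Jg+O(\|r\|),\qquad(1-\mathbf Y)g=O(\|r\|).$$
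Hence $\phi=\mathbf Ug$ satisfies $\|\phi\|\lesssim1$ and $\|\mathbf M\phi\|\lesssim\theta+n^{-1}$. By Proposition 4.2 and Schur's test, in $L^2(\mu)$,
$$(\mathbf Q^{-1}\mathbf Jg)\circ T=\int f_z\,g(z)\,dz=\mathbf bg+O_\prec(\varepsilon).$$
As $\mathbf bg=\boldsymbol\chi\phi$, we obtain $\|u\circ T-\boldsymbol\chi\phi\|\le n^{-c}$. In particular $\|\phi\|\asymp1$.

Let $\tilde f$ be the function (1). By Lemma 4.1 its denominator is bounded below, and both $\tilde f$ and $\tilde f\circ T$ equal $(1-E)^{-1}\mathbf H_t(u\circ T)+O(\varepsilon)$ in $L^2(\mu)$. On the sample, $u-\tilde f=t(Lu-\lambda u)/(\deg-t\lambda)$, which has norm $O(\Gamma)$. So $\|\tilde f-u\circ T\|\le n^{-c}$, and normalizing $\tilde f$ proves the claim.

*Claim 3.* Let $\vartheta=t\hat\lambda_i/E-1$. The $i$th eigenvalue of $(\mathbf Q-\vartheta)-\mathbf J\mathbf J^*$ is zero. This operator is congruent to $1-\mathbf B\mathbf B^*$, where now $\mathbf B=(\mathbf Q-\vartheta)^{-1/2}\mathbf J$. It therefore has the same numbers of negative and of zero eigenvalues as $1-\mathbf B^*\mathbf B=1-\mathbf Y+O(n^{-2})$. A further congruence by $\Gamma^{-1/2}\mathbf U^{-1}$ turns the latter into $\mathbf M+O(n^{-1})$. $\square$

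### 4.3 Proof of the Estimate for $\mathbf Q^{-1}$ (Proposition 4.2)

Put $\mathbf Q_0=\mathbf q+\mathbf F^2$ and $\mathbf Q_T=E^{-1}\mathbf D_T-1+\mathbf K_T$, where $\mathbf K_T$ has kernel $\mathbf F^2(Tx,Ty)$. Then $\mathbf Q_T(u\circ T)=(\mathbf Qu)\circ T$. By (S1), for every $\nu$,
$$|\mathbf K_T(x,y)-\mathbf F^2(x,y)|\lesssim\varepsilon\Lambda(x,y),\qquad|F_z\circ T-F_z|_z\lesssim\varepsilon.\tag{8}$$
With Lemma 4.1 this gives $\|\mathbf J\|\lesssim1$ and $\mathbf Q_T\succeq(1-\varepsilon)\mathbf Q_0-O(\varepsilon)\succeq c$.

We will show that, for bounded measurable functions,
$$\|\mathbf Q_0^{-1}r\|_z\prec|r|_z,\qquad\|\mathbf Q_0^{-1}(\mathbf Q_T-\mathbf Q_0)f\|_z\prec\varepsilon\|f\|_z.\tag{9}$$
The proposition then follows from (8), because $b_z=\mathbf Q_0^{-1}F_z$ and
$$f_z-b_z=\mathbf Q_0^{-1}(F_z\circ T-F_z)-\mathbf Q_0^{-1}(\mathbf Q_T-\mathbf Q_0)f_z .$$

The weight $\Lambda(\cdot,z)$ varies by at most a power of $\log n$ over distances $h\log n$. Therefore
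$$\|f\|_z\prec(\omega h)^{-1}|f|_z,\qquad\|f\|_z\prec|f|_z+\omega^{-1}|\nabla f|_z.\tag{10}$$
Let $\kappa=E/(1-E)\asymp(\omega h)^2$. For $s\ge3$,
$$\frac1{q(s)+F(s)^2}=\kappa+\frac{\kappa}{e^{\tau(s^2-1)}-1}.$$
A dyadic partition of unity thus gives
$$\mathbf Q_0^{-1}=\kappa+\sum_{\rho=\omega,2\omega,4\omega,\dots}\frac{(\omega/\rho)^2}{1+\rho h}\,\mathbf K_\rho,\qquad\mathbf K_\rho=a_\rho(\sqrt\Delta/\rho),$$
where the $a_\rho$ are even, supported in $[-2,2]$, and have uniformly bounded derivatives. By (S1), $\mathbf K_\rho$ and $\rho^{-1}\nabla\mathbf K_\rho$ are uniformly bounded for the norm $|\cdot|_z$.

Call $\kappa$, together with the terms having $\rho h>1$, the *rough part*. Its norm for $|\cdot|_z$ is $O((\omega h)^2)$. By (10), it maps $|\cdot|_z$ to $\|\cdot\|_z$ with norm $O_\prec(\omega h)$. Each of the $O(\log n)$ remaining terms does so with norm $O_\prec(\omega/\rho)$. This proves the first half of (9).

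For the second half let $\|f\|_z=1$. The first half handles $\mathbf K_T-\mathbf F^2$ and the negligible error in Lemma 4.1. What remains of $(\mathbf Q_T-\mathbf Q_0)f$ has the form $r(x)=\int\Psi(x,y)\,dy$, where $\Psi$ is antisymmetric, vanishes for $d(x,y)>h\log n$, and satisfies
$$|\Psi(x,y)|\lesssim\frac\varepsilon{\omega h}H_t(x,y)\Lambda(x,z).$$
Thus $|r|_z\lesssim\varepsilon/(\omega h)$, and the rough part contributes $O_\prec(\varepsilon)$. For $\rho h\le1$ we use antisymmetry:
$$\mathbf K_\rho r(x')=\frac12\iint\big(\mathbf K_\rho(x',x)-\mathbf K_\rho(x',y)\big)\Psi(x,y)\,dx\,dy.$$
By (S1), taking this difference improves the bounds on the kernel and on its $x'$-gradient by a factor $O_\prec(\rho h)$. So each such term contributes $O_\prec\big(\frac\omega\rho\cdot\rho h\cdot\frac{\varepsilon}{\omega h}\big)=O_\prec(\varepsilon)$. $\square$

### 4.4 Proof of the Resampling Estimate (Proposition 4.3)

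The kernel of $\mathbf bV\mathbf b$ at $(z,z')$ is $\int\tilde{\mathbf q}(b_zb_{z'})\,d(\mu_n-\mu)$. By (S1), $|\tilde{\mathbf q}(b_zb_{z'})(x)|\lesssim\Lambda(x,z)\Lambda(x,z')$. This is the first claim.

The bilinear form of $\mathbf Q$ is
$$\begin{aligned}\mathcal Q(f,g)={}&\frac1{2E}\iint G_t(x,y)(f(x)-f(y))(g(x)-g(y))\,d\mu_n\,d\mu_n\\&-\int fg\,d\mu_n+\iint\mathbf F^2(x,y)f(x)g(y)\,d\mu_n\,d\mu_n .\end{aligned}$$
For every function $g$ on $\mathcal M$,
$$\mathcal Q(f_z,g)=\int F_z\,g\,d\mu_n,\qquad\text{and}\qquad\mathbf Y(z,z')=\int f_zF_{z'}\,d\mu_n.\tag{11}$$
Mark the objects of the second sample with a prime, and put $f=f_z$ and $g=f'_{z'}$. Applying (11) to both samples gives the exact identity
$$(\mathbf Y'-\mathbf Y)(z,z')=\int(gF_z+fF_{z'})\,d(\mu_n'-\mu_n)-(\mathcal Q'-\mathcal Q)(f,g)=\int S\,d(\mu_n'-\mu_n).$$
Here, with $\bar\mu=(\mu_n+\mu_n')/2$,
$$\begin{aligned}S(x)={}&(gF_z+fF_{z'}+fg)(x)-\frac1E\int G_t(x,y)(f(x)-f(y))(g(x)-g(y))\,d\bar\mu(y)\\&-\int\mathbf F^2(x,y)\big(f(x)g(y)+g(x)f(y)\big)\,d\bar\mu(y).\end{aligned}$$

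First replace $f,g$ by $b_z,b_{z'}$, using Proposition 4.2 and $E\asymp(\omega h)^2$. Then replace $\bar\mu$ by $\mu$ and $G_t$ by $H_t$. For this use the two transport maps, Lemma 4.1, (S1), and the bound $|b_z(Ty)-b_z(y)|\lesssim\varepsilon\omega h\Lambda(y,z)$. Each replacement changes $S(x)$ by $O_\prec(\varepsilon\Lambda(x,z)\Lambda(x,z'))$.

Since $F_z-\mathbf F^2b_z=\mathbf qb_z$, the resulting function is
$$b_{z'}\mathbf qb_z+b_z\mathbf qb_{z'}+b_zb_{z'}-\frac1E\Big(\mathbf H_t(b_zb_{z'})-b_z\mathbf H_tb_{z'}-b_{z'}\mathbf H_tb_z+b_zb_{z'}\Big).$$
On substituting $\mathbf q=E^{-1}(1-\mathbf H_t)-1$, this collapses to $\mathbf q(b_zb_{z'})$. By (S3) it equals $\tilde{\mathbf q}(b_zb_{z'})$ up to a negligible error. The integral of the latter against $\mu_n'-\mu_n$ is the change in the kernel of $\mathbf bV\mathbf b$. $\square$

### 4.5 Proof of the Estimate for the Mean (Proposition 4.4)

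We compare $\mathcal M$ with the round $k$-sphere $\mathcal M'\subset\mathbb R^{k+1}$ of volume one. In this subsection, primes on operators and functions refer to $\mathcal M'$, with the same $n,t,\omega$. Proposition 4.2 did not use (3), so it applies to both manifolds. Together with (11) it gives, on either manifold and for all $l$ and $\nu$,
$$|\nabla^l_{z'}(\mathbf Y-\mathbf F\mathbf b)(z,z')|\prec\varepsilon\,\omega^l\Lambda(z,z').\tag{12}$$

On the sphere, the kernel of $\mathbb E\mathbf Y'-\mathbf F'\mathbf b'$ is a function of distance. Cut it off at a fixed small distance, and regard it as a radial function on $\mathbb R^k$ through normal coordinates. By Fourier inversion it equals $a_1^\flat$ for a real even Schwartz function $a_1$. By (12), the seminorms of $a_1$ are $O_\prec(\varepsilon)$.

Fix a small $\epsilon>0$ and let $\varrho=n^\epsilon/\omega$. We will show that on $\mathcal M$,
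$$\mathbb E\mathbf Y(z,z')=(Fb+a_1)^\flat(z,z')+O_\prec(\varrho^2\omega^k)\qquad\text{for }d(z,z')\le\varrho.\tag{13}$$
At larger distances all the kernels are negligible. Then (S2) and Schur's test prove the proposition, since $\epsilon$ is arbitrary.

*Coupling.* Let $\mathcal J(v)$ be the volume density in normal coordinates at $z$. The chart
$$\exp_zv\ \mapsto\ v\left(k\int_0^1\mathcal J(sv)s^{k-1}ds\right)^{1/k}$$
preserves volume, as one sees in polar coordinates. Its derivative in $v$ is $I+O(|v|^2)$. Combining such charts on $\mathcal M$ and $\mathcal M'$ gives a volume preserving map $\Phi$ from the ball $B=B(z,4\varrho)$ into $\mathcal M'$ that distorts distances by a factor $1+O(\varrho^2)$.

Couple the samples so that $x_j'=\Phi x_j$ when $x_j\in B$, and $x_j'\notin\Phi B$ otherwise. At a negligible cost we may assume that both samples are good. For $x,y\in B$, (S2) shows that the kernels of $\mathbf F$ and $\mathbf F^2$ change by $O(\varrho^2\omega^k)$ under $\Phi$. If also $d(x,y)\le h\log n$, then $G_t(x,y)$ changes by a factor $1+O_\prec(\varrho^2)$, since chordal and geodesic distances have ratio $1+O(d(x,y)^2)$. For larger distances $G_t$ is negligible on both manifolds.

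*Comparison.* Let $f=f_z$ on $\mathcal M$ and $g=f'_{\Phi z'}$ on $\mathcal M'$. Transfer each function to the other manifold by $\Phi$, and extend it by zero. By Proposition 4.2, $f$ is negligible outside $B(z,2\varrho)$, and $g$ is negligible outside the image of this ball. Pairs of points not both in $B$, or not both in $\Phi B$, therefore contribute negligibly to the bilinear forms.

By the same proposition, $f$ and $g$ have empirical $L^1$ norms $O_\prec(1)$. Also, the first term of $\mathcal Q(f,g\circ\Phi)$ is $O_\prec(\omega^k)$ even with absolute values inside the integral. The kernel comparisons and (11) now give
$$\mathbf Y'(\Phi z,\Phi z')\approx\mathcal Q(f,g\circ\Phi)\approx\mathcal Q'(f\circ\Phi^{-1},g)\approx\mathbf Y(z,z'),$$
each step with error $O_\prec(\varrho^2\omega^k)$. Taking expectations, and using the definition of $a_1$ and (S2) on $\mathcal M'$, we obtain (13). $\square$

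## 5 The Cauchy Law for the Random Potential

### 5.1 Main Objects and Outline of the Proof

The variables $\xi_j=n^{-1/2}\sum_le_j(x_l)$, $j\ge2$, are centered and uncorrelated, with variance one. We have the finite expansion $V=n^{-1/2}\sum_{j\ge2}\tilde q(\omega_j/\omega)\xi_je_j$. Hence $\mathbf X=\sum_j\xi_j\mathbf X_j$ with deterministic symmetric $\mathbf X_j$.

Let $l_j$ be the creation operators on a full Fock space $\mathcal F$, so that $l_i^*l_j=\delta_{ij}$. The *free version* of a matrix $\mathbf B=\mathbf B_0+\sum_j\xi_j\mathbf B_j$ is
$$\mathbf B_{\rm free}=\mathbf B_0\otimes1+\sum_j\mathbf B_j\otimes(l_j+l_j^*).$$
We omit $\otimes1$ from now on. Put $\ell=\sum_j\mathbf X_j\otimes l_j$. For every deterministic operator $\mathbf B$ on $\mathcal H$,
$$\mathbf X_{\rm free}=\ell+\ell^*,\qquad\ell^*\mathbf B\ell=\mathcal S(\mathbf B):=\mathbb E[\mathbf X\mathbf B\mathbf X].\tag{14}$$
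Finally, write $\mathcal I(f)=\frac1\pi\lim_{R\to\infty}\int_{-R}^Rf(x)\,dx$.

The proof of Theorem 3.2 uses the model only through the next two propositions. In both, $c_1$ is sufficiently small.

**Proposition 5.1** *We have $\|\mathcal S(\mathbf w^2)\|\lesssim\log n$. There is a bounded number $\alpha_0$, depending only on $k,n,t,\omega$, such that*
$$\big\|\mathbf W\big(\mathcal S(f(\mathbf A))-a\alpha_0-\mathcal I(f)\big)\mathbf W\big\|\to0 .$$
*For each $C$ this holds uniformly over $a\in\{0,1\}$ and functions $f$ with $\operatorname{Var}f\le C$ and $\big|f(x)-\frac{ax}{1+x^2}\big|\le\frac C{1+x^2}$.*

**Proposition 5.2** *Fix $\epsilon>0$, and let $\mathbf B_0$ be a deterministic symmetric operator on $\mathcal H\oplus\mathcal H$. W.o.p., uniformly in $\mathbf B_0$, the spectrum of*
$$\mathbf B_0+\begin{pmatrix}0&\mathbf W\mathbf X\mathbf W\\\mathbf W\mathbf X\mathbf W&0\end{pmatrix}$$
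*is contained in the $\epsilon$-neighborhood of the spectrum of its free version.*

### 5.2 Proof of Theorem 3.2

*Step 1: a perturbed Cauchy density.* Let $\epsilon$ be small in terms of $g$. Put
$$p(x)=1+\epsilon(g(x)+g_0),\qquad D(x)=x^2+p(x).$$
Since $\mathcal I(1/(1+x^2))=1$, the intermediate value theorem provides a constant $g_0$ with $|g_0|\le\|g\|_\infty$ and $\mathcal I(1/D)=1$. Then
$$p-\mathcal I(p/D)=\epsilon\big(g-\mathcal I(g/D)\big),\qquad\mathcal I(x/D)=O(\epsilon),\qquad\mathcal I(x^2/D^2)=\tfrac12+O(\epsilon).\tag{15}$$
Let $\mathbf A'=\mathbf A-\alpha_0-\mathcal I(x/D)$. In operator expressions below, $p$ and $D$ are evaluated at $\mathbf A'$. Put $\mathbf P=p-\mathcal I(p/D)$.

*Step 2: a factorization.* On two copies of $\mathcal H\otimes\mathcal F$ consider
$$\mathbb D=\begin{pmatrix}p&\mathbf A'\\\mathbf A'&-1\end{pmatrix},\qquad\mathbb G=\mathbb D^{-1}=\frac1D\begin{pmatrix}1&\mathbf A'\\\mathbf A'&-p\end{pmatrix},\qquad\mathbb L=\begin{pmatrix}0&\ell\\\ell&0\end{pmatrix}.$$
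By (14),
$$(1+\mathbb G\mathbb L)^*\,\mathbb D\,(1+\mathbb G\mathbb L)=\mathbb D+\mathbb L+\mathbb L^*+\begin{pmatrix}-\mathcal S(p/D)&\mathcal S(\mathbf A'/D)\\\mathcal S(\mathbf A'/D)&\mathcal S(1/D)\end{pmatrix}.$$
Apply Proposition 5.1, noting that $\mathcal I$ is translation invariant on the functions involved. The right side equals
$$\begin{pmatrix}\mathbf P&\mathbf A+\mathbf X_{\rm free}\\\mathbf A+\mathbf X_{\rm free}&0\end{pmatrix}\tag{16}$$
up to an error whose quadratic form is $o(1)$ with respect to the norm $|\phi|_*=\|\mathbf W^{-1}\phi\|$.

*Step 3: the inequality in the free model.* Let $f$ be $x/D$ or $p/D$. Then $|\mathbf A|f(\mathbf A')^2\preceq C\mathbf w^2$. The map $\mathcal S$ preserves order and $\zeta\log n\to0$, so Proposition 5.1 gives
$$|f(\mathbf A')\ell\psi|_*^2=\big\langle\psi,\mathcal S\big((1+\zeta|\mathbf A|)f(\mathbf A')^2\big)\psi\big\rangle\le(\mathcal I(f^2)+o(1))\,|\psi|_*^2 .$$
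By (15), $(\mathbf A'/D)\ell$ has norm at most $3/4$ for $|\cdot|_*$. So for every $\phi\in\mathcal H\otimes\mathcal F$ the equation
$$\psi+(\mathbf A'/D)\ell\psi-(p/D)\ell\phi=0$$
has a solution with $|\psi|_*\lesssim|\phi|_*$.

This equation says that $(1+\mathbb G\mathbb L)(\phi,\psi)$ has second component zero. The form of $\mathbb D$ is nonnegative on such vectors, because $p>0$. Evaluating (16) at $(\phi,\psi)$, we conclude that
$$0\le\langle\phi,\mathbf P\phi\rangle+C_0|\phi|_*\,\|\mathbf W(\mathbf A+\mathbf X_{\rm free})\phi\|+o(1)|\phi|_*^2$$
for some constant $C_0\ge1$. Put $\tilde{\mathbf P}=\mathbf W\mathbf P\mathbf W$, $\ \mathbf T=\mathbf W(\mathbf A+\mathbf X)\mathbf W$ and $\epsilon_1=\epsilon^2/C_0^2$. For large $n$, Young's inequality gives
$$\tilde{\mathbf P}+2\epsilon^2+\frac1{4\epsilon_1}(\mathbf T_{\rm free})^2\succeq0.\tag{17}$$

*Step 4: transfer to the random matrix.* For $r\ge0$ let
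$$\mathbb H_r=\begin{pmatrix}\tilde{\mathbf P}+4\epsilon^2+r&\mathbf T\\\mathbf T&-2\epsilon_1\end{pmatrix}.$$
For real $|z|\le\epsilon_1$, the Schur complement of the lower right block in $(\mathbb H_r)_{\rm free}-z$ is
$$\tilde{\mathbf P}+4\epsilon^2+r-z+\frac{(\mathbf T_{\rm free})^2}{2\epsilon_1+z}\succeq\epsilon^2,$$
by (17). So $(\mathbb H_r)_{\rm free}$ has no spectrum in $[-\epsilon_1,\epsilon_1]$.

Apply Proposition 5.2 with tolerance $\epsilon_1/2$ at the points of a grid of mesh $\epsilon_1/4$ in $[0,1]$. It follows that w.o.p. $\mathbb H_r$ is invertible for every $r\in[0,1]$. Taking Schur complements again, the matrix
$$\tilde{\mathbf P}+4\epsilon^2+\frac1{2\epsilon_1}\mathbf T^2$$
has no eigenvalue in $[-1,0]$. It is bounded below by $-\|\mathbf P\|\ge-1$, so it is positive. Evaluate it at $\mathbf W^{-1}\phi$, for $\phi\in\mathcal H$, and divide by $\epsilon$. By (15),
$$\langle\phi,g(\mathbf A')\phi\rangle-\mathcal I(g/D)\|\phi\|^2\ge-4\epsilon|\phi|_*^2-\frac{\|\mathbf W(\mathbf A+\mathbf X)\phi\|^2}{2\epsilon\epsilon_1}.$$
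Now $g(\mathbf A')=g(\mathbf A-\alpha_0)+O(\epsilon)$ and $\mathcal I(g/D)=\mathcal I(g/(1+x^2))+O(\epsilon)$, with constants depending only on $g$. Applying the same argument to $-g$ and renaming $\epsilon$ proves the theorem. $\square$

### 5.3 Proof of the Estimate for $\mathcal S$ (Proposition 5.1)

At first we assume only that $\operatorname{Var}f\lesssim1$ and $|f(x)|\lesssim(1+|x|)^{-1}$. Put $\varphi(s)=\chi(s)^2f((s-s_0)/\Gamma)$. Since $q(0)=-1$, we have $\mathbb E[V(x)V(y)]=n^{-1}(\tilde{\mathbf q}^2(x,y)-1)$. Therefore $\mathcal S(f(\mathbf A))=\boldsymbol\chi\mathbf K\boldsymbol\chi$, where
$$\mathbf K(x,y)=\frac1{n\Gamma^2}\big(\tilde{\mathbf q}^2(x,y)-1\big)\,\boldsymbol\varphi(x,y).$$
Recall that $n\Gamma^2\asymp m$. We simplify $\mathbf K$ in three steps, estimating each change in operator norm.

- Dropping the term $-1$ costs $O(1/m)$.
- Replacing $\boldsymbol\varphi(x,y)$ by $\varphi^\flat(x,y)$ costs $O(\omega^{k-1-\beta}/m)=O(\omega^{-\beta}/\gamma)$, by (6), (S1) and Schur's test.
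- Replacing $\tilde{\mathbf q}^2(x,y)$ by $(\tilde q^2)^\flat(x,y)$ costs $O_\prec(\omega^{-2})$, by (S2) and the bound $|\varphi^\flat|\lesssim m\log n$.

By the convolution theorem the resulting kernel is $\Sigma^\flat$, where, for a fixed unit vector $\theta^0$,
$$\Sigma(s)=\frac{\omega^k}{(2\pi)^kn\Gamma^2}\int_{\mathbb R^k}\tilde q(|s\theta^0-\xi|)^2\,\varphi(|\xi|)\,d\xi .$$
This function is even, smooth and supported in a fixed interval. Each of its derivatives is $O(\log n)$, because $\int|\varphi(|\xi|)|\,d\xi\lesssim\Gamma\log n$. Using (S2) once more, and (5),
$$\mathcal S(f(\mathbf A))=(\chi^2\Sigma)(\sqrt\Delta/\omega)+o(1).$$
Taking $f(x)=(1+|x|)^{-1}$ proves the first claim.

The function $\chi^2\Sigma$ has Lipschitz constant $O(\log n)$, and $\sqrt\Delta/\omega-s_0=\Gamma\mathbf A$. Between two factors $\mathbf W$, we may therefore replace it by its value at $s_0$, with error $O(\Gamma\zeta^{-1}\log n)=o(1)$. In polar coordinates this value is
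$$\frac1\pi\int f(x)\,\Theta(s_0+\Gamma x)\,dx,\tag{18}$$
where $\Theta(s)=0$ for $s<0$ and otherwise
$$\Theta(s)=\frac{\pi\omega^k}{(2\pi)^kn\Gamma}\,\chi(s_0)^2\chi(s)^2s^{k-1}\int_{S^{k-1}}q(|s_0\theta^0-s\theta|)^2\,d\theta .$$
The function $\Theta$ is uniformly Lipschitz, is supported in $[0,3]$, and depends only on $k,n,t,\omega$. Taking $\theta^0$ to be the first coordinate vector, we have
$$\frac{q(s)}{q'(1)}=\frac{1-e^{-\tau(s^2-1)}}{2\tau},\qquad|\theta^0-\theta|^2-1=1-2\theta_1 .$$
Since $\chi(s_0)^2q'(1)\to1$, the definition (2) of $\gamma$ gives $\Theta(s_0)=1+o(1)$.

Define $\alpha_0$ as the value of (18) for $f_0(x)=x/(1+x^2)$. As $f_0$ is odd,
$$\alpha_0=\frac1\pi\int_0^{3/\Gamma}f_0(x)\big(\Theta(s_0+\Gamma x)-\Theta(s_0-\Gamma x)\big)\,dx=O(1).$$
For $f$ as in the proposition, $|f-af_0|\le C/(1+x^2)$. By dominated convergence, (18) equals $a\alpha_0+\mathcal I(f)+o(1)$, uniformly in $f$. $\square$

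### 5.4 Proof of the Comparison with the Free Model (Proposition 5.2)

Let $\mathbf B$ be a deterministic symmetric matrix of size at most $n$, plus a sum of independent centered symmetric matrices of norm at most $R$. Put $\sigma^2=\|\mathbb E(\mathbf B-\mathbb E\mathbf B)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathbf B$. By the sharp matrix concentration theorem of [7, §2.3.2], with probability at least $1-2ne^{-s}$ every eigenvalue of $\mathbf B$ lies within
$$C\Big(v^{1/2}\sigma^{1/2}\log^{3/4}n+vs^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs\Big)\tag{19}$$
of the spectrum of $\mathbf B_{\rm free}$. We take $s=\log^2n$.

For $\mathbf w\mathbf X\mathbf w$ itself, $v$ need not be small. We will split off the part of the noise responsible for this, and show that it has small norm.

For a function $\psi$ on $\mathcal M$ let $\mathcal T\psi=-\Gamma^{-1}\mathbf w\boldsymbol\chi\,\psi\,\boldsymbol\chi\mathbf w$, so that $\mathbf w\mathbf X\mathbf w=\mathcal TV$. Let $\Xi$ be the kernel of $\boldsymbol\chi^2\mathbf w^2$. Regard $\mathcal T$ as a map from $L^2(\mu)$ to matrices with the Hilbert–Schmidt norm. Then $\mathbf C=n^{-1}\mathcal T^*\mathcal T$ has kernel
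$$\mathbf C(x,y)=(n\Gamma^2)^{-1}\,\Xi(x,y)^2 .$$

*An $L^4$ bound.* By (7), $\|\Xi(x,\cdot)\|_2\lesssim m^{1/2}$. We use this bound on the three unit frequency bands nearest to $s_0\omega$. On the other bands, (S4) gives
$$\|\mathbf E_j\Xi(x,\cdot)\|_2\lesssim\omega^{(k-1)/2}\gamma/|j-s_0\omega| .$$
Summing the $L^6$ bound of (S4) over all bands,
$$\|\Xi(x,\cdot)\|_6\prec\omega^{(k-1)/2-k/6}\,m^{1/2}(1+\gamma^{1/2}).$$
By the Cauchy–Schwarz inequality,
$$\int\Xi(x,y)^4dy\le\|\Xi(x,\cdot)\|_2\,\|\Xi(x,\cdot)\|_6^3\prec m^3\big(\gamma^{-1}\omega^{-1/2}+\Gamma^{1/2}\big).$$
Since $\gamma\ge\omega^{-1/3}$, there is $c_2>0$ with $\mathbf C^2(x,x)\le mn^{-3c_2}$ for all $x$. Let $\boldsymbol\Pi$ be the spectral projection of $\mathbf C$ onto $(n^{-c_2},\infty)$. As $\boldsymbol\Pi\preceq n^{2c_2}\mathbf C^2$,
$$\sup_{x,y}|\boldsymbol\Pi(x,y)|=\sup_x\boldsymbol\Pi(x,x)\le mn^{-c_2}.\tag{20}$$
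We split
$$\mathcal TV=\mathbf B_1+\mathbf B_2,\qquad\mathbf B_1=\mathcal T\boldsymbol\Pi V,\qquad\mathbf B_2=\mathcal T(1-\boldsymbol\Pi)V .$$

*The parameter $R$.* The potential $V$ is the sum of the independent centered functions $\psi_l=n^{-1}(\tilde{\mathbf q}(\cdot,x_l)+1)$, and $\|\psi_l\|_1\lesssim1/n$. By (7),
$$\|\mathcal T\psi_l\|\le\Gamma^{-1}\|\psi_l\|_1\sup_x\Xi(x,x)\prec m/(n\Gamma)\asymp\Gamma.$$
By (20), also $\|\mathcal T\boldsymbol\Pi\psi_l\|\lesssim\Gamma^{-1}\|\boldsymbol\Pi\psi_l\|_\infty\lesssim\Gamma$. So $R\prec\Gamma$ for both $\mathbf B_1$ and $\mathbf B_2$.

*The parameters $\sigma$ and $v$.* The covariance operator of $V$ on $L^2(\mu)$ has norm $O(1/n)$. Hence
$$v(\mathbf B_2)^2\lesssim n^{-1}\|\mathcal T(1-\boldsymbol\Pi)\|^2\le n^{-c_2}.$$
For the same reason $\mathbb E(\boldsymbol\Pi V(x))^2\lesssim\boldsymbol\Pi(x,x)/n$. Since $\mathbf B_1^2\preceq C\Gamma^{-2}\mathbf w\boldsymbol\chi(\boldsymbol\Pi V)^2\boldsymbol\chi\mathbf w$, (20) gives $\sigma(\mathbf B_1)^2\lesssim n^{-c_2}$. Finally $\sigma(\mathcal TV)^2\le\|\mathcal S(\mathbf w^2)\|\lesssim\log n$, so $\sigma(\mathbf B_2)\prec1$.

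*Conclusion.* We have $\|\mathbf W\mathbf w^{-1}\|^2\le\zeta^{-1}$. Replacing the outer factors $\mathbf w$ by $\mathbf W$ thus multiplies $R,\sigma,v$ by at most $n^{c_1}$. Passing to the block matrix of the proposition changes them by at most a constant factor.

For small $c_1$, the part coming from $\mathbf B_1$ then has norm $o(1)$ w.o.p., by the matrix Bernstein inequality [26]. Its free version also has norm $o(1)$, since by the computation in (14) this norm is at most twice the corresponding $\sigma$. For $\mathbf B_0$ plus the part coming from $\mathbf B_2$, the bound (19) is $o(1)$. Taking the free version is a linear operation, so the proposition follows. $\square$

## 6 Main Theorem

We now combine the two parts.

PROOF: [Theorem 2.1] For $\lambda\in(0,1/t)$, let $\omega$ be a point of $n^{-3}\mathbb Z$ nearest to the positive solution $\rho$ of $1-e^{-t\rho^2}=t\lambda$. When $\omega$ is admissible, set
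$$\Omega(\lambda)=s_0\omega+\alpha_0\gamma(\omega).$$
This depends only on $k,n,t,\lambda$.

Let $i$ be as in the theorem and take $\lambda=\hat\lambda_i$. Then $|t\hat\lambda_i/E-1|\le n^{-2}$. By Lemma 4.1, $\omega=(1+o(1))\omega_i$. Since $\omega_i\asymp i^{1/k}$, it follows that $\omega$ is admissible, that $\gamma=(1+o(1))\gamma_i$, and that $\Gamma\asymp i/n$. There are only polynomially many admissible grid points. So we may assume that the conclusions of Theorems 3.1 and 3.2 hold at all of them, for any fixed finite set of test functions.

Choose $c_1$ small enough for Theorem 3.2, and smaller than both $\delta$ and the constant $c$ of Theorem 3.1. Let $\eta=n^{\epsilon_0}$ with $0<\epsilon_0<\min(c_1,\epsilon)$. By Theorem 3.1(1),
$$\|\mathbf w_\eta(\mathbf X+\mathbf R)\mathbf w_\eta\|\le\tfrac12.\tag{21}$$

*The center.* By (21), $\mathbf M$ lies between the two operators $\mathbf A\pm\frac12(\eta+|\mathbf A|)$. Both are increasing functions of $\mathbf A$, and the $i$th eigenvalue of $\mathbf A$ is $(\omega_i-s_0\omega)/\gamma$. Theorem 3.1(3) therefore forces $|\omega_i-s_0\omega|\le2\eta\gamma$. As $\alpha_0$ is bounded, $|\Omega(\hat\lambda_i)-\omega_i|\le n^\epsilon\gamma_i$.

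*The profile.* Let $u$ satisfy (4). Theorem 3.1(2), with $\theta\lesssim1/K_n$, gives $\phi$ with $\|\phi\|\asymp1$ and $\|\mathbf M\phi\|=o(1)$. By (21),
$$\|\mathbf w_\eta^{-1}\phi\|\le\|\mathbf w_\eta\mathbf A\phi\|+\eta\|\mathbf w_\eta\phi\|\le\tfrac12\|\mathbf w_\eta^{-1}\phi\|+\|\mathbf M\phi\|+\sqrt\eta\,\|\phi\| .$$
Hence $\langle\phi,|\mathbf A|\phi\rangle\lesssim\eta$. This gives $\|\mathbf W^{-1}\phi\|\lesssim1$, and also
$$\|\mathbf W(\mathbf A+\mathbf X)\phi\|\le\|\mathbf M\phi\|+\zeta^{-1/2}\|\mathbf w\mathbf R\mathbf w\|\,\|\mathbf w^{-1}\phi\|=o(1).$$
Since $\chi$ is bounded and Lipschitz,
$$\|(\boldsymbol\chi-\chi(s_0))\phi\|^2\lesssim\Gamma\langle\phi,|\mathbf A|\phi\rangle=o(1).$$
So $f=\chi(s_0)\phi+o(1)$ in $L^2(\mu)$. Theorem 3.2 now shows that, for each fixed $g\in C_c^\infty(\mathbb R)$ and $\epsilon'>0$, w.o.p. and for all $i$ and $u$ at once,
$$\left|\sum_jg\left(\frac{\omega_j-\Omega(\hat\lambda_i)}\gamma\right)\langle f,e_j\rangle^2-\frac1\pi\int\frac{g(x)\,dx}{1+x^2}\right|\le\epsilon'.$$
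Both measures here are probability measures, and the Cauchy distribution function is continuous. So finitely many $g$ and a sufficiently small $\epsilon'$ give agreement within $\epsilon/2$ on all intervals. Replacing $\gamma$ by $\gamma_i$ changes the Cauchy law by $o(1)$ in total variation. $\square$

**A Note on Flat Tori:** For an isometrically embedded flat torus, the left side of (3) is a sum of plane waves over the dual lattice points in a ball of radius $\rho$. The classical lattice point argument applies to it. Mollify the indicator of the ball at a scale $s\le1$. Poisson summation evaluates the mollified sum with error $O(\rho^{k-1}s+(\rho/s)^{(k-1)/2})$, uniformly for $x,y$ near the diagonal. Removing the mollification costs at most the number of lattice points in a shell of thickness $O(s)$. This number obeys the same bound, by the mollified estimate at $x=y$. The choice $s=\rho^{-(k-1)/(k+1)}$ gives (3) with exponent $(k-1)/(k+1)\ge1/3$. On a flat two-dimensional torus the Cauchy law therefore holds for all $i\gg n^{3/5}$, whereas on the two-sphere it requires $i\gg n^{2/3}$.

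## 7 Conclusions

At the bottom of the spectrum, a graph eigenvector converges to a single eigenfunction. We have shown that at high frequency it still obeys a deterministic law: it is a superposition of about $i^2/n$ eigenfunctions, whose weights follow a Cauchy distribution. Formula (2) thus gives the frequency resolution of the basis that Laplacian Eigenmaps computes from $n$ points. Because the result holds for all approximate eigenvectors, this resolution cannot be improved by recombining eigenvectors with nearly equal eigenvalues.

Several questions remain open. We have not given a rate of convergence, nor described the crossover on the sphere when $\gamma_i$ is of order one. We have treated only uniform sampling and the unnormalized Laplacian. Density normalizations change the way the noise couples to the spectrum, and it would be useful to know which of them gives the smallest width. Finally, the argument of Section 5.2 needs only Propositions 5.1 and 5.2, so it may give the profile of every eigenfunction in other models with weak local disorder.
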